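\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}

\title{Tight Bounds for Identity Testing of\\ Tree-Structured Bayesian Networks in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $O(\log n)$, how many samples are needed to decide whether two Bayesian networks on unknown trees are equal or $\eps$-far in total variation distance. For $n$ variables over an alphabet of size $K$, we prove the lower bound
\[ \Omega\Big(\frac{Kn}{\eps^2}+\min\Big\{\frac{K^{3/2}n}{\eps},\ \Big(\frac{Kn}{\eps}\Big)^{4/3}\Big\}\Big). \]
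It holds even if the two trees coincide, and a polynomial-time tester matches it even if they differ. Daskalakis and Pan gave a tester with $\tilde O(K^{4.5}n/\eps^2)$ samples, and learning both networks uses $\tilde O(K^2n/\eps^2)$. We obtain corresponding bounds for two networks on a common unknown DAG of in-degree $d$. They show that the factor $K^{3(d+1)/4}$ of Daskalakis and Pan is optimal, but that it multiplies $n/\eps$ rather than $n/\eps^2$.

Square Hellinger distance cannot yield these rates. We prove subadditivity for a truncated version of it, and show that the discrepancy between two trees always localizes onto three variables. Two variables do not suffice.
\end{abstract}

\section{Introduction}

Deciding whether two data sets come from the same source is a basic statistical task, and in high dimensions it is feasible only when the source has structure. Bayesian networks are a common way to express such structure. Often we believe that a sparse network exists without knowing its graph, and the variables take many values. The goal of this paper is to find the exact price of comparing two such sources.

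Let $\Sigma$ be an alphabet of size $K\ge2$. A distribution $P$ on $\Sigma^n$ is a \emph{Bayes-net} on a DAG if $P(x)=\prod_v P(x_v\mid x_{\Pi_v})$, where $\Pi_v$ is the set of parents of $v$. It is \emph{tree-structured} if the DAG can be taken to be a rooted tree. In \emph{identity testing}, also called closeness testing, we receive samples from two unknown distributions and must distinguish
\[ P=Q\qquad\text{from}\qquad \delta(P,Q)\ge\eps \]
with error probability at most $1/3$. Here $\delta$ is the total variation distance.

Daskalakis and Pan~\cite{DP17} showed that the square Hellinger distance $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ between Bayes-nets on the same DAG is at most the sum of the square Hellinger distances between their marginals on the sets $\{v\}\cup\Pi_v$. They derived a tester with $\tilde O(K^{3(d+1)/4}n/\eps^2)$ samples for a common unknown DAG of in-degree $d$. For two different unknown trees, they localized the distance onto six variables and obtained $\tilde O(K^{4.5}n/\eps^2)$ samples.

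The known lower bounds are much smaller. Binary trees require $\Omega(n/\eps^2)$ samples~\cite{DDK18,CDKS17}, and binary networks of in-degree $d\le\log n$ require $\Omega(2^{d/2}n/\eps^2)$~\cite{BCY22}. Recently, Canonne, Pote, Scarlett and Yang~\cite{CPSY26} matched the bound of~\cite{DP17} without a common DAG when $d\gg\log(n/\eps)$. The gap between the exponents $1/2$ and $3/4$ remains in their work.

\paragraph{Results and Techniques.} Our bounds are expressed through the function
\[ M(D,n,\eps)=\frac{\sqrt D\,n}{\eps^2}+\min\Big\{\frac{D^{3/4}n}{\eps},\ D^{2/3}\Big(\frac n\eps\Big)^{4/3}\Big\}, \]
where $D$ is the size of one conditional probability table. Let $0<\eps\le1/8$.
\begin{itemize}
\item For two unknown trees, $\Omega(M(K^2,n,\eps))$ samples are necessary, and $O(M(K^2,n,\eps)\log n)$ suffice in polynomial time. See Theorems~\ref{thm:lower} and~\ref{thm:upper}. Up to the factor $\log n$, the sample complexity therefore has three regimes:
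\[ \frac{Kn}{\eps^2}\ \text{ if }K\le\frac1{\eps^2},\qquad
\frac{K^{3/2}n}{\eps}\ \text{ if }\frac1{\eps^2}\le K\le\frac{n^2}{\eps^2},\qquad
\Big(\frac{Kn}{\eps}\Big)^{4/3}\ \text{ if }K\ge\frac{n^2}{\eps^2}. \]
\item For a common unknown DAG of in-degree $d$, the same theorems show that the sample complexity is $M(K^{d+1},n,\eps)$, up to a factor $O(d^{7/3}\log n)$. In particular the exponent $3/4$ cannot be lowered, even for binary variables.
\item If $P$ and $Q$ are tree-structured, some three variables carry square Hellinger distance $\Omega(H^2(P,Q)/n)$, with a constant independent of the alphabet. This is false for two variables. See Corollary~\ref{cor:three}.
\end{itemize}

For the lower bound, we spread the discrepancy over $\Theta(n)$ nodes, each with a parent chosen at random from $\Theta(n)$ candidates. The two factors of $n$ cancel exactly: the whole network leaks no more information than one node whose parent is known. Each node then needs to carry only $\eps/n$ of the distance. We place it on rare table entries, whose collisions are masked by those of more frequent entries.

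A matching tester cannot begin by weakening $\delta(P,Q)\ge\eps$ to $H^2(P,Q)\ge\eps^2/2$. The weaker promise allows $P$ and $Q$ to differ only on an event of probability $\eps^2$, and our lower bound, applied with $\eps^2$ in place of $\eps$, shows that such differences can be more expensive to detect. We use instead a divergence that is quadratic in relative differences below $\eps$ and linear in larger ones.

Localizing onto three variables is not enough either, since a generic test on three variables pays for a domain of size $K^3$. We show that the three variables can be chosen to form a Markov chain under both $P$ and $Q$, in different orders. Such a triple can be tested at the price of a domain of size $K^2$.

Several ingredients have precedents. Hiding a parent at random comes from~\cite{DDK18,CDKS17,BCY22}. Random heavy and light elements, and reweighting by an independent sample, are techniques of~\cite{DK16} for a single variable. For product distributions, \cite{CDKS17} measure heavy coordinates in $\chi^2$ and light ones in $\ell_1$, and our divergence extends this idea to dependent variables. Testing with a witness function learned from part of the data follows~\cite{GHP23,KR24}.

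\paragraph{Comparison with Learning.} A network of in-degree $d$ has about $nK^{d+1}$ parameters, and covering arguments~\cite{DL01} learn it from $\tilde O(nK^{d+1}/\eps^2)$ samples. (The exponent $d$ in the corresponding remark of~\cite{DP17} should be read as $d+1$.) For trees this gives $\tilde O(K^2n/\eps^2)$, the best earlier bound we know for our problem. Testing is thus polynomially cheaper in $K$. The analysis of the Chow--Liu algorithm in~\cite{BGPV21} also reduces a comparison of two trees to triples of variables. It uses conditional mutual information, loses logarithmic factors that depend on the alphabet, and needs $\tilde O(K^3n/\eps^2)$ samples.

\paragraph{Roadmap.} Section~\ref{sec:loc} introduces the truncated divergence and proves its subadditivity. Section~\ref{sec:trees} localizes it for two different trees. Section~\ref{sec:test} gives the testers. Section~\ref{sec:lower}, which can be read independently, proves the lower bounds.

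\section{Localization Using a Truncated Divergence}\label{sec:loc}

Fix $\eps\in(0,1]$. We write $P_W$ for the law of a tuple $W$ of variables, and $Q_WP_{X|W}$ for the law obtained by drawing $W$ from $Q$ and then $X$ from $P(\cdot\mid W)$. Conditionals given null events may be chosen arbitrarily.

\begin{definition}[\textbf{Truncated Divergence}]
For $a,b\ge0$ and for distributions $p,q$ on a finite set, let
\[ \phi(a,b)=\frac{(a-b)^2}{a+b+|a-b|/\eps},\qquad \Phi(p,q)=\sum_x\phi(p_x,q_x), \]
with $\phi(0,0)=0$.
\end{definition}

Directly from the definition,
\begin{equation}\label{eq:min}
\phi(a,b)\le\min\Big\{\frac{(a-b)^2}{a+b},\ \eps|a-b|\Big\}\le2\phi(a,b).
\end{equation}
We can also write $\phi(a,b)=(a+b)\,\psi\big(\frac{a-b}{a+b}\big)$, where
\[ \psi(u)=\frac{u^2}{1+|u|/\eps}=\eps|u|-\eps^2+\frac{\eps^3}{\eps+|u|} \]
is a smooth version of Huber's loss. It satisfies $|\psi'|\le\eps$ and $0\le\psi''\le2$. In particular $\phi$ is convex and homogeneous of degree one. For $\eps=1$ we have $\phi(a,b)=(a-b)^2/(2\max\{a,b\})$, and hence $H^2\le\Phi\le4H^2$.

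\begin{lemma}[\textbf{Basic Properties}]\label{lem:basic}\
\begin{enumerate}
\item[(i)] Marginalization does not increase $\Phi$. Extending both arguments by the same conditional distribution leaves it unchanged.
\item[(ii)] $\Phi(p,q)\le6\Phi(p,r)+6\Phi(r,q)$.
\item[(iii)] If $\delta(P,Q)\ge\eps$, then $\Phi(P,Q)\ge\eps^2$.
\item[(iv)] $\Phi(Q_WP_{X|W},Q_{WX})\le12\,\Phi(P_{WX},Q_{WX})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from convexity and homogeneity. For (ii), let $c=(a+b)/2$. Both $\phi(a,c)$ and $\phi(c,b)$ are at least $\phi(a,b)/6$. For any $r\ge0$, the point $c$ lies between $a$ and $r$ or between $r$ and $b$. By convexity, $\phi(a,r)$ or $\phi(r,b)$ is then at least $\phi(a,b)/6$. For (iii), Jensen's inequality under $(P+Q)/2$ gives $\Phi(P,Q)\ge2\psi(\delta(P,Q))\ge2\psi(\eps)=\eps^2$. For (iv), apply (ii) with middle term $P_{WX}$. By (i), $\Phi(Q_WP_{X|W},P_{WX})=\Phi(Q_W,P_W)\le\Phi(P_{WX},Q_{WX})$.
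\end{proof}

The next inequality is the main tool of this section. Its first term has coefficient one, so it can be iterated. Chain rules of this kind for Hellinger distance go back to~\cite{Jay09}.

\begin{theorem}[\textbf{Chain Rule}]\label{thm:chain}
For any two distributions $P,Q$ of $(W,X)$,
\[ \Phi(P_{WX},Q_{WX})\le\Phi(P_W,Q_W)+8\sum_w\min\{P(w),Q(w)\}\,\Phi(P_{X|w},Q_{X|w}). \]
In particular, $\Phi(P_{WX},Q_{WX})\le\Phi(P_W,Q_W)+8\,\Phi(Q_WP_{X|W},Q_{WX})$.
\end{theorem}
\begin{proof}
Fix $w$, and put $a=P(w)$, $b=Q(w)$, $c=\min\{a,b\}$, $p=P_{X|w}$ and $q=Q_{X|w}$. It suffices to show that
\[ \sum_x\phi(ap_x,bq_x)-\phi(a,b)\le8c\,\Phi(p,q). \]
If $c=0$, both sides vanish. Otherwise discard the $x$ with $p_x=q_x=0$, and set
\[ s_x=ap_x+bq_x,\qquad u_x=\frac{ap_x-bq_x}{s_x},\qquad u=\frac{a-b}{a+b}. \]
Then $s_x(u_x-u)=\frac{2ab}{a+b}(p_x-q_x)$. These numbers sum to zero, and each is at most $2c|p_x-q_x|$ in absolute value. Also $s_x\ge c(p_x+q_x)$. The left side therefore equals
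\begin{align*}
\sum_xs_x\big[\psi(u_x)-\psi(u)-\psi'(u)(u_x-u)\big]
&\le\sum_xs_x\min\{(u_x-u)^2,\ 2\eps|u_x-u|\}\\
&\le4c\sum_x\min\Big\{\frac{(p_x-q_x)^2}{p_x+q_x},\ \eps|p_x-q_x|\Big\},
\end{align*}
and \eqref{eq:min} finishes the proof.
\end{proof}

\begin{corollary}[\textbf{Bayes-net}]\label{cor:bn}
If $P$ and $Q$ are Bayes-nets on the same DAG, then
\[ \Phi(P,Q)\le96\sum_v\Phi(P_{\{v\}\cup\Pi_v},Q_{\{v\}\cup\Pi_v}). \]
\end{corollary}
\begin{proof}
Add the variables in topological order. By Theorem~\ref{thm:chain}, adding $v$ increases $\Phi$ by at most $8\Phi(Q_{\Pi_v}P_{v|\Pi_v},Q_{\{v\}\cup\Pi_v})$. Now use Lemma~\ref{lem:basic}(iv).
\end{proof}

\section{Peeling Nodes From Two Trees}\label{sec:trees}

We order the nodes from last to first, using the familiar degree count for a union of two spanning trees.

\begin{lemma}[\textbf{Peeling}]\label{lem:peel}
Let $P$ and $Q$ be tree-structured. The nodes can be ordered as $v_1,\dots,v_n$ so that the following holds for every $i\ge2$. The marginals of $P$ and $Q$ on $v_1,\dots,v_i$ are tree-structured, and $v_i$ is a leaf in one of the two trees and has degree at most two in the other.
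\end{lemma}
\begin{proof}
The degrees in the two trees sum to $4n-4$, so some node has total degree at most three. Call it $v_n$. If either tree is rooted at another node, $v_n$ has at most one child. Summing out this variable deletes a leaf, or replaces two consecutive edges by one. Both marginals are therefore tree-structured, and we continue by induction.
\end{proof}

This gives a common factorization with three parents per node, compared with five in~\cite{DP17}. No ordering does better for the paths $a\,b\,c\,d$ and $b\,d\,a\,c$, whose union is a complete graph. So common factorizations localize onto four variables at best. To reach three, we look at triples of a special kind. Adjoin a constant variable $X_0$ to $X_1,\dots,X_n$.

\begin{definition}[\textbf{Switch}]
A triple $(X,Y,Z)$ of variables, not necessarily distinct, is a \emph{switch} if $X\perp Z\mid Y$ under $P$ and $X\perp Y\mid Z$ under $Q$.
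\end{definition}

Every triple $(X,Y,Y)$ is a switch. Exchanging $P$ and $Q$ only exchanges the roles of $Y$ and $Z$.

\begin{theorem}[\textbf{Localization Onto a Switch}]\label{thm:switch}
Let $P$ and $Q$ be tree-structured, on possibly different trees. Let $\Phi^*$ be the maximum of $\Phi(P_{XYZ},Q_{XYZ})$ over all switches. Then $\Phi(P,Q)\le8000\,n\,\Phi^*$.
\end{theorem}
\begin{proof}
Add the variables in the order of Lemma~\ref{lem:peel}. The first contributes at most $\Phi^*$. Consider a later variable $V$ and the two trees at the time it is added. By symmetry, assume that $V$ is a leaf in the tree of $P$, with neighbor $A$. In the tree of $Q$, let $B$ be the neighbor of $V$ on the path to $A$, possibly $A$ itself. Let $C$ be its other neighbor, or $X_0$ if there is none. Then
\[ V\perp(B,C)\mid A\ \text{ under }P,\qquad V\perp A\mid B\ \text{ and }\ C\perp(A,B)\mid V\ \text{ under }Q. \]
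Hence $(V,A,B)$ and $(C,A,V)$ are switches. Given all earlier variables, the law of $V$ depends only on $A$ under $P$, and only on $(B,C)$ under $Q$. By Theorem~\ref{thm:chain}, adding $V$ increases $\Phi$ by at most
\begin{equation}\label{eq:step}
8\,\Phi(Q_{ABC}P_{V|A},\,Q_{ABCV}).
\end{equation}

Consider the auxiliary distribution $R=P_{ABV}P_{C|A}=P_{AB}P_{C|A}P_{V|A}$. Lemma~\ref{lem:basic}(i) and (iv) give
\begin{align*}
\Phi(R,\,Q_{ABV}P_{C|A})&=\Phi(P_{ABV},Q_{ABV})\le\Phi^*,\\
\Phi(Q_{ABV}P_{C|A},\,Q_{ABV}Q_{C|V})&=\Phi(Q_{AV}P_{C|A},\,Q_{AVC})\le12\Phi^*.
\end{align*}
The second line uses that $P_{C|A}$ is a version of $P_{C|AV}$. Since $Q_{ABV}Q_{C|V}=Q_{ABCV}$, Lemma~\ref{lem:basic}(ii) yields $\Phi(R,Q_{ABCV})\le78\Phi^*$. Finally, $P_{V|A}$ is a version of $R_{V|ABC}$. Applying Lemma~\ref{lem:basic}(iv) to $R$ and $Q$ bounds \eqref{eq:step} by $8\cdot12\cdot78\,\Phi^*\le8000\,\Phi^*$.
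\end{proof}

\begin{corollary}[\textbf{Three Variables, and Not Two}]\label{cor:three}
For tree-structured $P$ and $Q$ over any finite alphabet,
\[ H^2(P,Q)\le32000\,n\max_{|S|\le3}H^2(P_S,Q_S). \]
With $|S|\le2$ no constant works, even for three binary variables.
\end{corollary}
\begin{proof}
The inequality is Theorem~\ref{thm:switch} with $\eps=1$. For the example, let $Y$ be a uniform bit, and let $Z$ be $Y$ flipped with probability $\eta$. Obtain $X$ by flipping, with probability $1/4$, the bit $Y$ under $P$ and the bit $Z$ under $Q$. Then $H^2(P,Q)=(1-\sqrt3/2)\eta$. The marginals on $(Y,Z)$ agree. On each of the other two pairs, the probabilities of disagreement are $1/4$ and $1/4+\eta/2$, so the square Hellinger distance is $O(\eta^2)$. Let $\eta\to0$.
\end{proof}

\section{Applications to Identity Testing}\label{sec:test}

The tester does not know which triples are switches. We therefore need a local test that accepts every triple when $P=Q$, and uses the switch property only for its power. Let $c_0=1/3000$.

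\begin{lemma}[\textbf{Switch Test}]\label{lem:test}
There is an absolute constant $\Lambda$ with the following property. Let $X$ take at most $K$ values, and let $Y$ and $Z$ each take at most $L\le K$ values. Put $D=KL$, let $0<\gamma\le\eps^2$, and let
\begin{equation}\label{eq:m}
m\ge\Lambda\Big(\frac{\sqrt D}{\gamma}+\min\Big\{D^{3/4}\frac\eps\gamma,\ D^{2/3}\Big(\frac\eps\gamma\Big)^{4/3}\Big\}\Big).
\end{equation}
There is a test, using $2m$ samples from each of $P$ and $Q$ and $\tilde O(mK)$ operations, such that:
\begin{enumerate}
\item[(a)] if $P=Q$, it rejects with probability at most $1/4$;
\item[(b)] if $(X,Y,Z)$ is a switch with $\Phi_3:=\Phi(P_{XYZ},Q_{XYZ})\ge\gamma$ and $\Phi(P_{YZ},Q_{YZ})\le c_0\Phi_3$, it rejects with probability at least $3/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The test.} Draw $m$ samples from each distribution. Let $N^P_y,N^Q_y$ count the samples with $Y=y$, and let $N^P_z,N^Q_z$ count those with $Z=z$. Put $\theta=c_0\gamma/(\eps L)$. By \eqref{eq:m},
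\[ m\theta\ge c_0\Lambda D^{2/3}/L\ge c_0\Lambda L^{1/3}. \]
\emph{Keep} $y$ if $N^P_y\ge m\theta$ and $N^Q_y\le8N^P_y$. Keep $z$ if $N^Q_z\ge m\theta$ and $N^P_z\le8N^Q_z$.

For each kept $y$, divide the $P$-samples with $Y=y$ into three groups of size $k_y=\lfloor N^P_y/3\rfloor$. Let $f_j(x|y)$ be the empirical frequency of $X=x$ in group $j$. For each kept $z$, define $g_j(x|z)$ in the same way from the $Q$-samples with $Z=z$, using groups of size $\ell_z=\lfloor N^Q_z/3\rfloor$. For kept $y$ and $z$, define the following functions of $(x,y,z)$:
\[ e=\frac1{k_y}+\frac1{\ell_z},\qquad w=\frac1{f_1+g_1+e},\qquad F=w\,(f_2-g_2), \]
\[ \bar F(x,y,z)=F(x,y,z)-\frac12\sum_{x'}\big(f_3(x'|y)+g_3(x'|z)\big)F(x',y,z). \]
Set $\bar F=0$ if $y$ or $z$ is not kept. Now draw $m$ fresh samples from each distribution. Let $\xi_t$ be the value of $\bar F$ on the $t$-th $P$-sample minus its value on the $t$-th $Q$-sample. Reject if
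\[ \sum_t\xi_t>2\Big(\sum_t\xi_t^2\Big)^{1/2}. \]
Each evaluation of $\bar F$ takes $\tilde O(K)$ operations.

If $P=Q$, then given $\bar F$ the $\xi_t$ are independent and symmetric. Conditioning on their absolute values and applying Chebyshev's inequality proves (a).

We turn to (b). Write $f=P(x|y)$, $g=Q(x|z)$ and $\mu=(P_{YZ}+Q_{YZ})/2$. The switch property says that $P(x,y,z)=P(y,z)f$ and $Q(x,y,z)=Q(y,z)g$. Below, $\lesssim$ hides absolute constants that do not depend on $\Lambda$.

\smallskip\emph{The kept symbols carry the discrepancy.} For large $\Lambda$, Chernoff bounds show that, with probability at least $0.99$, each of the at most $4L$ counts $N$ satisfies
\[ \tfrac12\E N-\tfrac12m\theta\le N\le2\E N+\tfrac12m\theta. \]
Condition on $(Y,Z)$-values of the first-stage samples for which this holds. The groups then consist of independent draws from $f(\cdot|y)$ or $g(\cdot|z)$.

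If $N^P_y\ge m\theta$, then $mP(y)\le3N^P_y$. If $y$ is kept, then also $mQ(y)\le17N^P_y$ and $k_y\ge N^P_y/4$. The same reasoning applies to $z$, so kept symbols satisfy
\begin{equation}\label{eq:counts}
\mu(y)/k_y\le40/m,\qquad \mu(z)/\ell_z\le40/m.
\end{equation}
If $y$ is not kept, then either $P(y)\le3\theta$ or $Q(y)\ge\frac54P(y)$. In the second case $\phi(P(y),Q(y))\ge\eps P(y)/40$. The total $P$-probability of these $y$ is thus at most
\[ 3L\theta+40c_0\Phi_3/\eps\le43c_0\Phi_3/\eps. \]
The $Q$-probability of the $z$ that are not kept obeys the same bound.

Apply Theorem~\ref{thm:chain} with $W=(Y,Z)$. Since $\Phi$ never exceeds $2\eps$, the marginal term and the pairs that are not kept contribute at most $(1+16\cdot86)c_0\Phi_3\le\Phi_3/2$. Therefore
\[ \sum\mu\,\phi(f,g)\ge\gamma/16. \]
Here and below, a sum without indices runs over all $x$ and all kept $y,z$.

\smallskip\emph{The size of the signal.} Put
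\[ s=f+g+e,\qquad \Delta=\sum\mu\frac{(f-g)^2}{s},\qquad \rho=\sum\mu e,\qquad \tau=\frac{\sqrt{\min\{D,m\}}}{m}. \]
By \eqref{eq:counts}, $\rho\le80D/m$. Use the first bound in \eqref{eq:min} where $f+g\ge e$. Elsewhere use the second bound, $s\le2e$ and Cauchy--Schwarz. This gives $\gamma/16\le2\Delta+\eps\sqrt{2\rho\Delta}$, and so
\begin{equation}\label{eq:signal}
\Delta\gtrsim\min\Big\{\gamma,\ \frac{\gamma^2m}{\eps^2D}\Big\}\ge\Lambda\tau\ge\frac\Lambda m.
\end{equation}
To check the middle inequality, note that \eqref{eq:m} gives $\gamma\ge\Lambda\sqrt D/m$. It also makes $\gamma^2m/(\eps^2D)$ at least $\Lambda^2\sqrt D/m$ or at least $\Lambda^{3/2}/\sqrt m$, according to which term attains the minimum in \eqref{eq:m}.

\smallskip\emph{The size of the witness.} Clearly $\E[1/w]=s$ and $w\le1/e$. If $A$ is binomial with parameters $k$ and $f$, then
\[ \E\frac{k^2}{(A+1)^2}\le\E\frac{2k^2}{(A+1)(A+2)}\le\frac2{f^2}. \]
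Hence $\E w^2\le2/\max\{f,g,e\}^2\le18/s^2$. Write $\|h\|^2=\sum\mu(f+g)h^2$. The difference $f_2-g_2$ is independent of $w$, with mean $f-g$ and variance at most $(f+g)e$. Thus
\[ \E\|w(f-g)\|^2\le\E\|F\|^2\le18\Delta+18\sum\mu\frac{(f+g)^2e}{s^2}\le18\Delta+18\min\{\rho,2\}, \]
where we used $(f+g)^2e/s^2\le\min\{e,f+g\}$. Together with \eqref{eq:signal}, this gives
\begin{equation}\label{eq:noise}
\E\|F\|^2/m\lesssim\Delta/m+\tau^2\lesssim\Delta^2/\Lambda.
\end{equation}
By Jensen's inequality, $\bar F^2\le2F^2+\sum_{x'}(f_3+g_3)F^2$. Since $P(x,y,z)\le2\mu f$ and $Q(x,y,z)\le2\mu g$, it follows that $\E\xi_t^2\lesssim\E\|F\|^2$.

\smallskip\emph{The mean of the witness.} Given $\bar F$, the mean of $\xi_t$ is $\Gamma_1+\Gamma_2+\Gamma_3$, where
\begin{align*}
\Gamma_1&=\sum\mu\,w(f-g)^2,\\
\Gamma_2&=\sum\mu\,w(f-g)\big[(f_2-f)-(g_2-g)\big],\\
\Gamma_3&=\sum\tfrac12\big(Q(y,z)-P(y,z)\big)\,F\,\big[(f_3-f)+(g_3-g)\big].
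\end{align*}
By Cauchy--Schwarz, $\Delta^2\le\Gamma_1\sum\mu(f-g)^2/(ws^2)$. The last sum has expectation $\Delta$, so $\Gamma_1\ge\Delta/10$ with probability at least $0.9$.

For a fixed function $h$ and coefficients $|\nu(y,z)|\le\mu(y,z)$, the sum $\sum\nu h(f_j-f)$ has mean zero. By independence over $y$, Cauchy--Schwarz and \eqref{eq:counts}, its variance is at most
\[ \sum_y\frac1{k_y}\sum_xf\Big(\sum_z\nu h\Big)^2\le\frac{40}{m}\|h\|^2. \]
The same holds with $g$ in place of $f$. Apply this with $h=w(f-g)$ given the first groups, and with $h=F$ given the first two groups. By \eqref{eq:noise}, $\E\Gamma_2^2+\E\Gamma_3^2\lesssim\Delta^2/\Lambda$. Consequently
\[ \E\Big(\frac1m\sum_t\xi_t-\Gamma_1\Big)^2+\E\,\frac1{m^2}\sum_t\xi_t^2\lesssim\frac{\Delta^2}{\Lambda}. \]
For large $\Lambda$, both random quantities on the left are at most $(\Delta/40)^2$ with probability at least $0.99$. If also $\Gamma_1\ge\Delta/10$, the test rejects. The failure probabilities sum to less than $1/4$.
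\end{proof}

\begin{theorem}[\textbf{Testers}]\label{thm:upper}
Identity testing of two Bayes-nets on unknown, possibly different trees can be done with $O(M(K^2,n,\eps)\log n)$ samples, in time polynomial in $n$, $K$ and $1/\eps$. For a common unknown DAG of in-degree at most $d\ge1$, it can be done with $O(M(K^{d+1},n,\eps)\,d\log n)$ samples, in time polynomial in $(nK)^d$ and $1/\eps$.
\end{theorem}
\begin{proof}
For trees, run the switch test on every triple from $X_0,\dots,X_n$, with $L=K$ and $\gamma=c_0^2\eps^2/(8000n)$. Repeat on $O(\log n)$ independent batches shared by all triples. Reject if some triple is rejected in a majority of the batches. If $P=Q$, part (a) and a union bound show that we accept with probability at least $2/3$.

If $\delta(P,Q)\ge\eps$, Lemma~\ref{lem:basic}(iii) and Theorem~\ref{thm:switch} give a switch $(X,Y,Z)$ of divergence at least $\eps^2/(8000n)$. Consider the switches
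\[ (X,Y,Z),\qquad(Z,Y,Y),\qquad(Y,X_0,X_0). \]
The divergence on the last two entries of each equals the divergence of the next switch, and is zero for the third. Take the first switch that satisfies the second inequality in (b). Its divergence is at least $c_0^2$ times that of $(X,Y,Z)$, hence at least $\gamma$. So (b) applies, and we reject with probability at least $2/3$.

For a common DAG, test $(X_S,X_0,X_0)$ for every set $S$ of at most $d+1$ nodes, treating $X_S$ as one variable with $K^{d+1}$ values. Take $L=1$, $\gamma=\eps^2/(96n)$ and $O(d\log n)$ batches. Correctness follows in the same way from Corollary~\ref{cor:bn}.
\end{proof}

\section{Lower Bounds for Identity Testing}\label{sec:lower}

We first show that $r$ nodes, each hiding its parent among $r$ candidates, reveal no more than a single node. Products of sign vectors are taken coordinatewise.

\begin{lemma}[\textbf{Hiding}]\label{lem:hide}
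Let $(\mathbf W_i,\mathbf U_i)$, $i\in[r]$, be independent copies of a pair $(\mathbf W,\mathbf U)$ with $\mathbf U\in\{\pm1\}^N$. Put
\[ h(w,u)=2^N\Pr[\mathbf U=u\mid\mathbf W=w],\qquad \chi=\E\,(h(\mathbf W,\mathbf S)-1)^2, \]
where $\mathbf S\in\{\pm1\}^N$ is uniform and independent of $\mathbf W$. Let $\mathbf Y_1,\dots,\mathbf Y_r\in\{\pm1\}^N$ and $\pi(1),\dots,\pi(r)\in[r]$ be uniform, independent of each other and of the pairs. Fix $\sigma\in\{\pm1\}^N$.

Let $\mathcal A$ be the law of $(\mathbf Y_i,\mathbf W_i,\mathbf S_i)_{i\in[r]}$ when $\mathbf S_i=\sigma\mathbf U_i\mathbf Y_{\pi(i)}$. Let $\mathcal N$ be its law when the $\mathbf S_i$ are fresh uniform vectors. Then $\mathrm{KL}(\mathcal A\,\|\,\mathcal N)\le\chi$.
\end{lemma}
\begin{proof}
Given $\mathbf Y_1,\dots,\mathbf Y_r$, the pairs $(\mathbf W_i,\mathbf S_i)$ are independent under both laws, and each has likelihood ratio $\frac1r\sum_jh(\mathbf W_i,\sigma\mathbf S_i\mathbf Y_j)$. The Kullback--Leibler divergence is additive and is at most the $\chi^2$-divergence, so
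\[ \mathrm{KL}(\mathcal A\,\|\,\mathcal N)\le r\,\E\Big(\frac1r\sum_j\big(h(\mathbf W,\sigma\mathbf S\mathbf Y_j)-1\big)\Big)^2. \]
Given $\mathbf W$, the vectors $\sigma\mathbf S\mathbf Y_j$ are independent and uniform. The summands are therefore centered and uncorrelated, and the right side equals $\chi$.
\end{proof}

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
Let $K\ge2$, $1\le d<n$ and $0<\eps\le1/8$. Identity testing of two Bayes-nets on a common unknown DAG of in-degree at most $d$ requires $\Omega(M(K^{d+1},n/(d+1),\eps))$ samples. In particular, a common unknown tree requires $\Omega(M(K^2,n,\eps))$ samples.
\end{theorem}
\begin{proof}
Put $D=K^{d+1}$, $r=\lfloor n/(d+1)\rfloor$, $L=\lfloor K/2\rfloor$ and $J=\lfloor K^d/2\rfloor$. Then $LJ\ge D/9$ and $L\le\sqrt D$. We prove the two terms of $M(D,r,\eps)$ separately, on the same family of graphs.

\smallskip\emph{The networks.} Draw a uniform \emph{key} $Z\in[L]$ and independent uniform signs $Y_1,\dots,Y_r$. The network has $r$ \emph{selector} nodes, with values $(Z,Y_j)$. The first selector is the parent of the others.

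It also has $r$ \emph{gadgets}, with values $(W_i,S_i)\in[J]\times\{\pm1\}$. Gadget $i$ is described by an index $\pi(i)\in[r]$ and by two tables: probabilities $\nu_i(w|z)$ and biases $b_i(z,w)\in[-1,1]$. It draws $W_i$ from $\nu_i(\cdot|Z)$ and then a sign $U_i$ with mean $b_i(Z,W_i)$. It sets
\[ S_i=U_iY_{\pi(i)}\ \text{ under }P,\qquad S_i=-U_iY_{\pi(i)}\ \text{ under }Q. \]
We write each gadget as $d$ symbols of $\Sigma$. The parents of each symbol are selector $\pi(i)$ and the preceding symbols of the gadget. Unused nodes are constant. Thus $P$ and $Q$ share a DAG of in-degree at most $d$, which can be taken to be a tree if $d=1$. Let $P_0$ be the network in which the $S_i$ are replaced by independent uniform signs.

We draw the $\pi(i)$ uniformly and the tables from a prior, independently for all gadgets. In the \emph{alternative} experiment the tester receives $(P,Q)$. In the \emph{null} experiment it receives $(P_0,P_0)$. Suppose it takes $N/2$ samples from each distribution. If $\delta(P,Q)\ge\eps$ with probability at least $0.98$, a correct tester forces the laws of the data in the two experiments to be at total variation distance more than $0.3$.

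Given the $N$ keys, these laws are those of Lemma~\ref{lem:hide}. Boldface vectors list the values of a variable over the $N$ samples, and $\sigma$ records which distribution each sample came from. By Pinsker's inequality, the distance is at most $0.1$ whenever $\chi$, averaged over the keys, is at most $0.02$.

\smallskip\emph{The first term.} Let each $\nu_i(\cdot|z)$ be uniform. Let $b_i(z,w)=\eta\,\zeta_i(z,w)$, where $\eta=4\eps/\sqrt r$ and the $\zeta_i(z,w)$ are independent uniform signs. The $r$ signs $B_i=\zeta_i(Z,W_i)S_iY_{\pi(i)}$ are independent, with mean $\eta$ under $P$ and $-\eta$ under $Q$. With $\alpha=1/\sqrt r$,
\[ \delta(P,Q)\ge\E_P\sin\Big(\alpha\sum_iB_i\Big)=\mathrm{Im}\,(\cos\alpha+\mathrm i\,\eta\sin\alpha)^r. \]
This power has modulus at least $\cos^r\alpha\ge1/2$. Its argument $r\arctan(\eta\tan\alpha)$ lies in $[4\eps,\pi/2]$. Hence $\delta(P,Q)\ge\frac12\sin4\eps\ge\eps$.

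Let $\zeta,\zeta'$ be two independent sign tables. Expanding $h^2$ and averaging over the keys and $\mathbf W$ gives
\[ 1+\E\chi=\E\Big(1+\frac{\eta^2}{LJ}\sum_{z,w}\zeta(z,w)\zeta'(z,w)\Big)^N\le\exp\Big(\frac{N^2\eta^4}{2LJ}\Big). \]
A correct tester therefore needs $N=\Omega(\sqrt{LJ}/\eta^2)=\Omega(\sqrt D\,r/\eps^2)$.

\smallskip\emph{The second term.} Let $c$ be a small absolute constant, and let $N$ be the largest even integer with
\begin{equation}\label{eq:N}
N\le c\min\{D^{3/4}r/\eps,\ D^{2/3}(r/\eps)^{4/3}\}.
\end{equation}
We show that $N$ samples do not suffice. We may assume that $D$ exceeds a large constant depending on $c$, since otherwise the first term dominates up to a constant factor. Then $N/L\ge cD^{1/6}r$, which is large. Put
\[ T=\Big\lceil\frac{2N}{L}\Big\rceil,\qquad a=\frac{4\eps}{r}\le\frac12,\qquad \lambda=\frac{10aT}{J-1},\qquad \beta=\frac1{200}\min\Big\{1,\frac{T}{J-1}\Big\}. \]
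In each gadget, give every cell $(z,w)$ a \emph{rate} and a bias, independently, as follows.
\begin{itemize}
\item A cell with $w=J$ is a \emph{filler}. It has rate $2T$ and bias $0$.
\item Any other cell is \emph{heavy} with probability $\beta$. It then has rate $1$ and bias $0$.
\item The remaining cells are \emph{light}. Each has rate $\lambda$ and a uniform bias in $\{\pm1\}$.
\end{itemize}
Let $\nu_i(\cdot|z)$ be proportional to the rates.

We first check that $P$ and $Q$ are far. Call $(i,z)$ \emph{good} if gadget $i$ has at most $\frac12\min\{J-1,T\}$ heavy cells with key $z$. By Markov's inequality, each pair is good with probability at least $0.99$. So with probability at least $0.98$, at least half of the pairs are good. For a good pair, the light cells have total rate at least $5aT$ and the other cells at most $5T/2$. The light cells thus have probability at least $a$.

Consider the event that, for some $i$, the cell $(Z,W_i)$ is light and $S_iY_{\pi(i)}=-b_i(Z,W_i)$. It is impossible under $P$. Under $Q$ it occurs whenever some gadget lands in a light cell. Let $g_z$ be the number of good pairs with key $z$. Since $ag_z\le1$, if half of the pairs are good then
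\[ \delta(P,Q)\ge\frac1L\sum_z\big(1-(1-a)^{g_z}\big)\ge\frac1L\sum_z\frac{ag_z}{2}\ge\frac{ar}{4}=\eps. \]

It remains to bound $\chi$. Normalizing the rates makes the cells dependent, so we generate the samples in a way that restores independence. In each gadget, run an independent Poisson process for every cell, at the rate of that cell. Mark each arrival with an independent sign whose mean is the bias of the cell. For the $t$-th sample with key $z$, take $(W_i,U_i)$ to be the cell and the mark of the $t$-th arrival among the cells with key $z$. This gives the correct distribution.

Let $\mathcal E$ be the event that every key occurs at most $T$ times and every filler has at least $T$ arrivals in the time interval $[0,1]$. By Chernoff bounds,
\[ \Pr[\text{not }\mathcal E]\le Le^{-N/(3L)}+rLe^{-T/4}\le0.01, \]
because $N/L\ge cD^{1/6}r$, $L\le\sqrt D$ and $D$ is large. Conditioning on $\mathcal E$ changes each experiment by at most $0.01$. Given the keys and $\mathcal E$, the pairs $(\mathbf W_i,\mathbf U_i)$ are still independent and identically distributed, so Lemma~\ref{lem:hide} applies. The processes of the heavy and light cells are unaffected by the conditioning.

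On $\mathcal E$, the pair $(\mathbf W,\mathbf U)$ is determined by the keys and the marked arrivals in $[0,1]$. By data processing, $\chi$ is at most the $\chi^2$-divergence between the record of these arrivals and the same record with fresh uniform marks. Both records are products over the cells, and the fillers contribute nothing.

Consider any other cell. The probability that it is light and has $k$ arrivals is $q_k\le\lambda^k/k!$. The total probability of $k$ arrivals is $p_k\ge\beta e^{-1}/k!$. Given $k\ge1$ arrivals, their times are independent of the type of the cell and of the marks. The marks are copies of one uniform sign with probability $q_k/p_k$, and are independent otherwise. So the $\chi^2$-divergence of the cell is
\[ \sum_{k\ge2}\frac{q_k^2}{p_k}\,(2^{k-1}-1)\le\frac{e}{2\beta}\sum_{k\ge2}\frac{(2\lambda^2)^k}{k!}\le\frac{6\lambda^4}{\beta}, \]
provided $2\lambda^2\le1$. There are at most $D$ cells, so $1+\chi\le\exp(6D\lambda^4/\beta)$.

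Finally, $\lambda=O(\eps N/(rD))$ and $\beta=\Omega(\min\{1,N/D\})$, with absolute constants. By \eqref{eq:N},
\[ \frac{D\lambda^4}{\beta}=O\Big(\frac{\eps^4}{r^4}\max\Big\{\frac{N^4}{D^3},\frac{N^3}{D^2}\Big\}\Big)=O(c^3). \]
For small $c$ this gives both $2\lambda^2\le1$ and $\chi\le0.02$. The two experiments are then at distance at most $0.12$, so no tester with $N$ samples is correct.
\end{proof}

\end{document}
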